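# THE OPTIMAL APPROXIMATION FACTOR FOR HAAR HISTOGRAMS AND DENSITY ESTIMATION IN $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $1<p<\infty$ we determine how closely an estimator can follow the $L^p$ risk of the best dyadic histogram on a cube. The infimum of the asymptotic factors valid for all densities in $L^p$, other than dyadic step functions, is Franchetti's constant $\kappa_p$, the norm of the centering operator. The same constant is optimal for competing with finite families of bounded densities. For bounded densities the optimal factor is also found for each continuous integral loss vanishing exactly on the diagonal.

**1. Introduction.** Let $Q=[0,1]^d$, and let $D(Q)$ be the set of probability densities on $Q$. Write $Q_m$ for the partition of $Q$ into $2^{md}$ dyadic cubes, and $S_m$ for the functions constant on each of them. For a sample $X_1,\dots,X_n$ from $f\in D(Q)$, the Haar partial sum and the histogram are

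$$P_mf=\frac1{|J|}\int_Jf,\qquad f_{m,n}=\frac{|\{j:X_j\in J\}|}{n|J|}\qquad\text{on } J\in Q_m. \tag{1.1}$$

Fix $1<p<\infty$ and let $q=p/(p-1)$. An estimator $\hat f$ is any measurable function of the sample with values in $L^p(Q)$. Put

$$R_n(\hat f,f)=\big(\mathrm E\|\hat f-f\|_p^p\big)^{1/p},\qquad R_n^*(f)=\inf_{m\ge0}R_n(f_{m,n},f). \tag{1.2}$$

Ciesielski [4] related the rate of convergence of $f_{m,n}$ to the Lipschitz class of $f$, with the purpose of finding the best $m$ for a given $n$. The best $m$ depends on $f$. We ask how much must be lost, in comparison with $R^*_n(f)$, when $f$ is unknown.

The answer comes from the inequality $\|f-P_mf\|_p\le2\operatorname{dist}(f,S_m)$, which is (2.21) of [4]. The best constant in it is

$$\kappa_p=\sup_\xi\frac{\|\xi-\mathrm E\xi\|_p}{\|\xi\|_p}, \tag{1.3}$$

where $\xi$ runs over the nonzero real random variables in $L^p$. Franchetti [6] (see also [12], [16]) showed that

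$$\kappa_p=\max_{0\le t\le1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{q-1}+(1-t)^{q-1}\big)^{1/q}. \tag{1.4}$$

Thus $1\le\kappa_p\le2$, and $\kappa_p=1$ only for $p=2$. Also $\kappa_p\to2$ as $p\to1$ or $p\to\infty$. Our main result is that in every dimension

$$\inf_{(\hat f_n)}\ \sup_f\ \limsup_{n\to\infty}\frac{R_n(\hat f_n,f)}{R_n^*(f)}=\kappa_p, \tag{1.5}$$

where $f$ runs over the densities in $L^p(Q)$ which belong to no $S_m$.

The upper bound comes from a finite-sample inequality which allows unbounded $f$ and has constants independent of $d$ (Theorem 4.1). The lower bound holds already for densities satisfying a Lipschitz condition of every order $\alpha<1/2$ (Theorem 5.6). In particular, for $p\ne2$ no rule for choosing $m$ is asymptotically optimal. We also show that $\kappa_p$ is the optimal factor for competing with finite families of bounded densities (Theorems 3.12 and 5.5). Section 6 treats other losses.

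For $p=2$, the factor 1 is known from Stone's rule for histograms of bounded densities [17], and from aggregation [15]. For $p=1$, the method of Yatracos [18] gives the factor 3, and Devroye and Lugosi [5] applied it to histograms. Bousquet, Kane and Moran [2] proved that for finite families in $L^1$ the optimal factor is 3 for selection and 2 for arbitrary estimators; see also [1], [3]. They asked about other losses. For general $p$, Goldenshluger [7] obtained the factor 3 in white noise, and Goldenshluger and Lepski [8] obtained oracle inequalities for kernel estimators. I know of no earlier determination of the optimal factor for $p\ne1,2$.

Our estimator is an $L^p$ barycenter of histograms. Its weights are chosen so that the residual has no appreciable positive correlation with certain test functions, and a dual form of (1.3) turns this into the factor $\kappa_p$. Barycenters occur for $p=1$ in [2]. We also use Nash's fixed point map [13] and Maurey's sampling argument [14]. The lower bound hides a perturbation at a fine scale, as in [2], [3], [11]. We do not treat $p=\infty$, nor do we find the best factor among rules which must return one of the histograms.

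**2. Preliminaries.** We write $\|\cdot\|=\|\cdot\|_p$, $\kappa=\kappa_p$, $s=\max(p,2)$ and $\langle u,v\rangle=\int_Quv$. Let $\Phi(t)=|t|^{p-1}\operatorname{sgn}t$, so that $\|\Phi(u)\|_q=\|u\|^{p-1}$.

PROPOSITION 2.1. *There is $\lambda\ge1$, depending only on $p$, such that for all $f,g,h\in L^p(Q)$*

$$\|f-h\|^p\le\kappa^p\|f-g\|^p+\lambda\langle f-h,\Phi(g-h)\rangle. \tag{2.2}$$

Proof. Put $G(x)=\kappa^p|x-1|^p-|x|^p$. If $\mathrm E\xi=0$, then (1.3) applied to $\xi-1$ gives $\mathrm EG(\xi)\ge0$. For $\xi$ with two values $x<0<y$ this reads $-G(y)/y\le G(x)/|x|$. Hence $\lambda=\sup_{y>0}(-G(y)/y)$ is finite, $\lambda\ge-G(1)=1$, and $G(x)+\lambda x\ge0$ for all real $x$. Replacing $x$ by $x/u$ and multiplying by $|u|^p$, we get

$$|x|^p\le\kappa^p|x-u|^p+\lambda x\Phi(u). \tag{2.3}$$

This is also true for $u=0$. Take $x=f-h$, $u=g-h$ and integrate. ∎

We need some standard inequalities. The map $\Phi:L^p\to L^q$ is uniformly continuous on bounded sets, and

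$$\langle e,\Phi(u)-\Phi(u-e)\rangle\ge\|e\|\,\vartheta(\|e\|)\qquad\text{for }\|u\|\le1,\ e\in L^p. \tag{2.4}$$

Here $\vartheta(t)=c_pt^{s-1}(1+t)^{p-s}$ is an increasing bijection of $[0,\infty)$. Indeed, $(a-b)(\Phi(a)-\Phi(b))$ is at least $2^{2-p}|a-b|^p$ for $p\ge2$. For $p<2$ it is at least $(p-1)|a-b|^2(|a|+|b|)^{p-2}$, and one applies Hölder's inequality.

Since $L^q$ has type $\min(q,2)$, i.i.d. random elements $Y_i$ of its unit ball satisfy

$$\mathrm E\Big\|\frac1r\sum_{i=1}^rY_i-\mathrm EY_1\Big\|_q\le C_pr^{-1/s}. \tag{2.5}$$

For i.i.d. real $Y_i$ and $\nu\ge2$, Rosenthal's inequality gives

$$\mathrm E\Big|\frac1n\sum_{i=1}^nY_i-\mathrm EY_1\Big|^\nu\le C_\nu\big((\mathrm EY_1^2/n)^{\nu/2}+n^{1-\nu}\mathrm E|Y_1|^\nu\big). \tag{2.6}$$

Write $R_{m,n}=R_n(f_{m,n},f)$ and $N=2^{md}$. By Jensen's inequality, $R_{m,n}\ge\|f-P_mf\|$.

LEMMA 2.7. *Let $f\in D(Q)$ and $\|f\|\le F$.*

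(i) *For $0\le n'<n$ we have $R_{m,n-n'}\le\dfrac{n+n'}{n-n'}R_{m,n}$.*

(ii) *The infimum $R_n^*(f)$ is attained at some $m$ with $N\le(3F)^qn$. There are $c,N_0>0$, depending only on $p$ and $F$, such that $R_{m,n}\ge c\sqrt{N/n}$ whenever $N_0\le N\le(3F)^qn$.*

(iii) *If $f\le2$ and $N\le n$, then $R_{m,n}\le\|f-P_mf\|+C_p\sqrt{N/n}$.*

Proof. (i) Conditioning on the first $n-n'$ observations, we have

$$\frac{n-n'}n(f_{m,n-n'}-f)=\mathrm E(f_{m,n}-f\mid X_1,\dots,X_{n-n'})+\frac{n'}n(f-P_mf).$$

Now use Jensen's and Minkowski's inequalities.

(ii) The density $f_{m,n}$ is carried by a set of measure at most $n/N$, so $\|f_{m,n}\|\ge(N/n)^{1/q}$. If $N>(3F)^qn$, it follows that $R_{m,n}>2F\ge\|f-1\|=R_{0,n}$.

For the second assertion put $y_J=\int_Jf$. Then $y_J\le FN^{-1/q}\le1/2$ for $N\ge N_0$. The set $A=\{P_mf\ge1/2\}$ satisfies $1/2\le\int_AP_mf\le F|A|^{1/q}$. Thus at least $(2F)^{-q}N$ cubes have $y_J\ge1/(2N)$.

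The number of observations in such a cube has variance $\sigma^2\ge n/(4N)$ and fourth central moment at most $3\sigma^4+\sigma^2$. By Hölder's inequality its mean absolute deviation is at least $\sigma(3+\sigma^{-2})^{-1/2}\ge c'\sqrt{n/N}$. Since $P_m$ is a contraction, summation over these cubes gives

$$R_{m,n}\ge\mathrm E\|f_{m,n}-P_mf\|_1\ge c\sqrt{N/n}.$$

(iii) Apply (2.6) with $\nu=s$ to the variables $N\chi_J(X_i)$, where $\chi_J$ is the indicator of $J$. ∎

**3. Aggregation of finitely many densities.** Let $\mathcal C\subset L^p(Q)$ be closed and convex, let $f\in\mathcal C$, and let $g_1,\dots,g_K\in L^p(Q)$. For a probability vector $\theta$, the *barycenter* $h_\theta$ is the minimizer of $\sum_k\theta_k\|g_k-h\|^p$ over $h\in\mathcal C$. It exists and is unique, by reflexivity and strict convexity. It satisfies

$$\sum_k\theta_k\langle h-h_\theta,\Phi(g_k-h_\theta)\rangle\le0\qquad\text{for all }h\in\mathcal C. \tag{3.1}$$

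LEMMA 3.2. *Let $u_k=g_k-h_\theta$, and suppose that $\|u_k\|\le D$ for all $k$, where $D>0$. Then for every probability vector $\theta'$*

$$\vartheta\big(\|h_{\theta'}-h_\theta\|/D\big)\le D^{1-p}\Big\|\sum_k(\theta_k'-\theta_k)\Phi(u_k)\Big\|_q. \tag{3.3}$$

*In particular, $h_\theta$ depends continuously on $\theta$.*

Proof. Put $e=h_{\theta'}-h_\theta$. Add (3.1) for $\theta$, with $h=h_{\theta'}$, to (3.1) for $\theta'$, with $h=h_\theta$. This gives

$$\sum_k\theta_k'\langle e,\Phi(u_k)-\Phi(u_k-e)\rangle\le\Big\langle e,\sum_k(\theta_k'-\theta_k)\Phi(u_k)\Big\rangle.$$

Apply (2.4) to $u_k/D$ and $e/D$ on the left, and Hölder's inequality on the right. ∎

Define

$$z_k(h)=\langle f-h,\Phi(g_k-h)\rangle.$$

PROPOSITION 3.4. *There is $\theta$ such that $z_k(h_\theta)\le0$ for all $k$. For this $\theta$ we have $\|f-h_\theta\|\le\kappa\min_k\|f-g_k\|$.*

Proof. Write $z_k=z_k(h_\theta)$ and $z_k^+=\max(z_k,0)$. By (3.1), $\sum\theta_kz_k\le0$. The continuous map

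$$\theta\mapsto\Big(\frac{\theta_k+z_k^+}{1+\sum_jz_j^+}\Big)_k$$

of the simplex into itself has a fixed point, by Brouwer's theorem. At that point $z_k^+=\theta_k\sum_jz_j^+$. Hence

$$\sum_k(z_k^+)^2=\Big(\sum_jz_j^+\Big)\sum_k\theta_kz_k\le0.$$

The second assertion follows from (2.2). ∎

Next we reduce the barycenters to a finite set. For a tuple $\mathbf i=(i_1,\dots,i_r)$ of indices, let $h_{\mathbf i}$ be the barycenter whose weights are the relative frequencies of the indices in $\mathbf i$. Given penalties $w_1,\dots,w_K\ge0$, put

$$w(\mathbf i)=\max_jw_{i_j},\qquad d_k(\mathbf i)=\|g_k-h_{\mathbf i}\|+w_k.$$

LEMMA 3.5. *For $0<\varepsilon<1$ there is $r$, depending only on $p$ and $\varepsilon$, with the following property. If $\rho>\min_k(\|f-g_k\|+w_k)$, then some $r$-tuple $\mathbf i$ satisfies*

$$\varepsilon w(\mathbf i)\le6\rho\qquad\text{and}\qquad z_k(h_{\mathbf i})\le\varepsilon(d_k(\mathbf i)+\rho)^p\quad\text{for all }k. \tag{3.6}$$

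Proof. Let $A=\{k:\|f-g_k\|+w_k\le6\rho/\varepsilon\}$. Apply Proposition 3.4 to the family $(g_k)_{k\in A}$. The resulting barycenter satisfies $\|f-h_\theta\|\le2\rho$. Therefore $\|g_k-h_\theta\|\le D:=8\rho/\varepsilon$ for $k\in A$.

Draw $i_1,\dots,i_r$ independently with distribution $\theta$. By (2.5) and (3.3), some outcome $\mathbf i\in A^r$ satisfies

$$\|h_{\mathbf i}-h_\theta\|\le D\,\vartheta^{-1}(C_pr^{-1/s}).$$

The form $(a,b)\mapsto\langle a,\Phi(b)\rangle$ is homogeneous of degree $p$ and uniformly continuous on bounded sets. So for $r$ large, depending only on $p$ and $\varepsilon$, we have $\|f-h_{\mathbf i}\|\le3\rho$ and

$$z_k(h_{\mathbf i})\le z_k(h_\theta)+\varepsilon\rho^p\le\varepsilon\rho^p\qquad\text{for }k\in A.$$

If $k\notin A$, then $d_k(\mathbf i)\ge6\rho/\varepsilon-3\rho\ge3\rho/\varepsilon$. Hölder's inequality then gives

$$z_k(h_{\mathbf i})\le3\rho\,d_k(\mathbf i)^{p-1}\le\varepsilon\,d_k(\mathbf i)^p.$$

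Finally, $\varepsilon w(\mathbf i)\le6\rho$ because $\mathbf i\in A^r$. ∎

Now let $f$ be a density and $X_1,\dots,X_n$ a sample from it. The number $z_k(h)$ is estimated without bias by

$$\hat z_k(h)=\frac1n\sum_{j=1}^n\Phi(g_k-h)(X_j)-\langle h,\Phi(g_k-h)\rangle. \tag{3.7}$$

Fix $\varepsilon$, and take $r$ from Lemma 3.5. For each $r$-tuple define

$$\Delta(\mathbf i)=\min\big\{\delta\ge\varepsilon w(\mathbf i):\ \hat z_k(h_{\mathbf i})\le2\varepsilon(d_k(\mathbf i)+\delta)^p\text{ for all }k\big\}. \tag{3.8}$$

The estimator is $\hat f=h_{\hat{\mathbf i}}$, where $\hat{\mathbf i}$ is the first minimizer of $\Delta$ in a fixed order. It takes values in $\mathcal C$. To measure the sampling error, let $Z$ be the least nonnegative number such that

$$|\hat z_k(h_{\mathbf i})-z_k(h_{\mathbf i})|\le\varepsilon\big(d_k(\mathbf i)+\varepsilon w(\mathbf i)+Z\big)^p\qquad\text{for all }k,\ \mathbf i. \tag{3.9}$$

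PROPOSITION 3.10. *There are $\varepsilon_0\in(0,1/8)$ and $C_0$, depending only on $p$, such that for $\varepsilon\le\varepsilon_0$, every $k$ and every value of the sample,*

$$\|\hat f-f\|\le(\kappa+C_0\varepsilon)\big(\|f-g_k\|+w_k+Z\big). \tag{3.11}$$

Proof. Let $\rho>\|f-g_k\|+w_k+Z$, and take $\mathbf i$ from Lemma 3.5. By (3.6) and (3.9),

$$\hat z_j(h_{\mathbf i})\le2\varepsilon(d_j(\mathbf i)+7\rho)^p\qquad\text{for all }j.$$

Hence $\Delta(\hat{\mathbf i})\le\Delta(\mathbf i)\le7\rho$, and in particular $\varepsilon w(\hat{\mathbf i})\le7\rho$. Using (3.8) and (3.9) at $\hat{\mathbf i}$, we obtain

$$z_k(\hat f)\le3\varepsilon(d_k(\hat{\mathbf i})+8\rho)^p\le3\varepsilon(\|\hat f-f\|+9\rho)^p.$$

By (2.2), the ratio $t=\|\hat f-f\|/\rho$ satisfies $t^p\le\kappa^p+3\lambda\varepsilon(t+9)^p$. So either $t\le1$ or $t^p(1-3\lambda10^p\varepsilon)\le\kappa^p$. For small $\varepsilon$ both cases give $t\le\kappa+C_0\varepsilon$. Let $\rho$ decrease to its lower bound. ∎

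For $B>1$ put $D_B=\{h\in D(Q):h\le B\}$.

THEOREM 3.12. *Let $\varepsilon>0$ and $g_1,\dots,g_K\in D_B$. There is an estimator $\hat f$ with values in $D_B$ such that, for all $f\in D_B$,*

$$R_n(\hat f,f)\le(\kappa_p+\varepsilon)\min_k\|f-g_k\|_p+C\Big(\frac{\log2K}n\Big)^{1/\max(p,2)}, \tag{3.13}$$

*where $C$ depends only on $p$, $\varepsilon$ and $B$.*

Proof. Take $\mathcal C=D_B$, $w_k=0$ and $\varepsilon\le\varepsilon_0$. For $x>0$ put $y=(x+\log(2K^{r+1}))/n$. By Bernstein's inequality, with probability at least $1-e^{-x}$ all the functions $u=g_k-h_{\mathbf i}$ satisfy

$$|\hat z_k(h_{\mathbf i})-z_k(h_{\mathbf i})|\le\sqrt{2By}\,\|\Phi(u)\|_2+B^{p-1}y.$$

If $p\le2$, then $\|\Phi(u)\|_2\le\|u\|^{p-1}$. If $p>2$, then $\|\Phi(u)\|_2^2\le B^{p-2}\|u\|^p$. In both cases the right side is at most $\varepsilon(\|u\|+Cy^{1/s})^p$ when $y\le1$. For $y>1$ the same bound holds for the left side, which never exceeds $2B^{p-1}$.

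Thus $Z\le Cy^{1/s}$ with probability at least $1-e^{-x}$. Integrating over $x$, we get $(\mathrm EZ^p)^{1/p}\le C(n^{-1}\log2K)^{1/s}$. Now apply (3.11) and rename $\varepsilon$. ∎

**4. Estimation of densities in $L^p$.** We apply the construction to histograms. The penalties will be larger than the sampling error of the test functions, but smaller than the random error of the histograms. This allows us to drop the boundedness of $f$ and to obtain a remainder without logarithms.

THEOREM 4.1. *Let $1<p<\infty$ and $\varepsilon>0$. There are estimators $\hat f_n$ with values in $D(Q)$ such that, for all $n$, all $F$ and all $f\in D(Q)$ with $\|f\|_p\le F$,*

$$R_n(\hat f_n,f)\le(\kappa_p+\varepsilon)R_n^*(f)+Cn^{-1/2}. \tag{4.2}$$

*The constant $C$ depends only on $p$, $\varepsilon$ and $F$.*

Proof. Let $\varepsilon\le\varepsilon_0$. Constants $C$ may depend on $p,\varepsilon,F$. For $n<1/\varepsilon$ take $\hat f_n=1$. Otherwise put $n'=\lceil\varepsilon n\rceil\le2\varepsilon n$. Use the estimator of Section 3 with $\mathcal C=D(Q)\cap L^p(Q)$ and

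$$g_m=f_{m,n-n'},\qquad w_m=N^{1/2-1/(4p)}n^{-1/2},\qquad\text{for all }m\text{ with }N=2^{md}\le n^q.$$

The statistics (3.7) are computed from the last $n'$ observations.

We first show that, conditionally on the first $n-n'$ observations,

$$\mathrm EZ^p\le Cn^{-p/2}. \tag{4.3}$$

Consider a pair $(k,\mathbf i)$ whose largest index is $m$. There are at most $(m+1)^{r+1}$ such pairs. The contraction $P_m$ maps $\mathcal C$ into itself and fixes $g_{i_1},\dots,g_{i_r}$. By uniqueness of the barycenter, $h_{\mathbf i}\in S_m$.

Let $u=g_k-h_{\mathbf i}$. If $u=0$, then (3.9) is trivial for this pair. Otherwise $\psi=\Phi(u)/\|u\|^{p-1}$ belongs to $S_m$ and $\|\psi\|_q=1$. Consequently $\|\psi\|_\infty\le N^{1/q}$ and $\int|\psi|f\le F$, whence

$$\int|\psi|^\nu f\le FN^{(\nu-1)/q}\qquad\text{for }\nu\ge1.$$

Let $\zeta$ be the mean of $\psi$ over the last $n'$ observations, minus $\int\psi f$. Since $N^{1/q}\le n$, inequality (2.6) with $\nu=2p^2+4p$ gives

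$$\mathrm E|\zeta|^\nu\le C(N^{1/q}/n)^{\nu/2}.$$

The left side of (3.9) equals $\|u\|^{p-1}|\zeta|$. Its right side is at least $\varepsilon\|u\|^{p-1}(\varepsilon w_m+Z)$. Hence $Z$ is at most the maximum, over all pairs, of $(|\zeta|/\varepsilon-\varepsilon w_m)^+$. Moreover,

$$\mathrm E\big((|\zeta|/\varepsilon-\varepsilon w_m)^+\big)^p\le Cw_m^{p-\nu}\,\mathrm E|\zeta|^\nu\le Cn^{-p/2}N^{-5/4}.$$

Since $\sum_m(m+1)^{r+1}2^{-m}<\infty$, this proves (4.3).

By (3.11), (4.3) and Lemma 2.7(i), for every $m$ with $N\le n^q$,

$$R_n(\hat f_n,f)\le(\kappa+C_0\varepsilon)\Big(\frac{1+2\varepsilon}{1-2\varepsilon}R_{m,n}+w_m+Cn^{-1/2}\Big).$$

Taking $m=0$ settles the values of $n$ below any bound depending on $p,\varepsilon,F$. For larger $n$ we have $(3F)^qn\le n^q$, so the optimal $m$ of Lemma 2.7(ii) may be used.

For this $m$, that lemma gives $w_m\le\varepsilon R_{m,n}$ as soon as $N$ exceeds some $N_1(p,\varepsilon,F)$. Otherwise $w_m\le\sqrt{N_1/n}$. This proves (4.2), with $\kappa+C_p\varepsilon$ in place of $\kappa+\varepsilon$. Rename $\varepsilon$. ∎

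We say that $f\in\operatorname{Lip}\alpha$ if $|f(x)-f(y)|\le L|x-y|_\infty^\alpha$ on $Q$ for some $L$.

COROLLARY 4.4. (i) *For every $f\in D(Q)\cap L^p(Q)$ which belongs to no $S_m$, the estimators of Theorem 4.1 satisfy*

$$\limsup_{n\to\infty}R_n(\hat f_n,f)/R_n^*(f)\le\kappa_p+\varepsilon.$$

(ii) *There is one sequence of estimators for which this upper limit is at most $\kappa_p$ for every nonconstant density in $\bigcup_{0<\alpha\le1}\operatorname{Lip}\alpha$.*

Proof. (i) At the optimal $m$ we have $R_n^*\ge\|f-P_mf\|>0$. If $N\ge N_0$, we also have $\sqrt nR_n^*\ge c\sqrt N$. Hence $\sqrt nR_n^*\to\infty$, and (4.2) applies.

(ii) Use Theorem 4.1 with $\varepsilon=1/j_n$. Let $j_n\to\infty$ so slowly that the constant corresponding to $F=j_n$ is $O(\log n)$. It suffices to show that $R_n^*\ge n^{-1/2+\gamma}$ for some $\gamma>0$ and large $n$.

Join two points at which $f$ differs by a segment. The grid cuts it into at most $d2^m$ pieces. So $f$ oscillates by at least $c2^{-m}$ on some cube of $Q_m$, where $c>0$ depends on $f$. As $f\in\operatorname{Lip}\alpha$, we get $|f-P_mf|\ge c2^{-m}/4$ on a subcube of side $c'2^{-m/\alpha}$. Thus $\|f-P_mf\|\ge c''2^{-bm}$, where $b=1+d/(\alpha p)$.

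If the optimal $m$ satisfies $2^{bm}\le n^{1/4}$, then $R_n^*\ge c''n^{-1/4}$. Otherwise $N\ge n^{d/(4b)}$, and Lemma 2.7(ii) gives the required bound. ∎

**5. Converse results.** Let $g\in D(Q)$ with $g\ge g_0>0$. A random function $v$ with finitely many realizations is called *hidden at level $l$* if:

- its restrictions to the cubes $J\in Q_l$ are independent and have integral zero;
- $\mathrm Ev(x)=0$ for all $x$;
- $g+v\ge0$.

LEMMA 5.1. *Let $v$ be hidden at level $l$, with $|v|\le A$. Let $\Pr_g$ be the law of a sample of size $n$ from $g$, and let $\overline{\Pr}$ be the average over $v$ of the laws $\Pr_{g+v}$. Then for every event $G$*

$$|\overline{\Pr}(G)-\Pr\nolimits_g(G)|^2\le\exp\big(n^2A^42^{-ld}/(2g_0^2)\big)-1.$$

Proof. Let $v'$ be an independent copy of $v$. The second moment of $d\overline{\Pr}/d\Pr_g$ under $\Pr_g$ equals

$$\mathrm E\Big(1+\int_Q\frac{vv'}g\Big)^n\le\prod_{J\in Q_l}\mathrm E\exp\Big(n\int_J\frac{vv'}g\Big).$$

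Each integral over $J$ has mean zero and modulus at most $A^22^{-ld}/g_0$. Apply Hoeffding's lemma to each factor, and then the Cauchy–Schwarz inequality. ∎

Given $\xi\in S_j$ and $l\ge0$, define a random function $\xi_l\in S_{l+j}$ as follows. In each $J\in Q_l$ place the $2^{jd}$ values of $\xi$ on the $2^{jd}$ subcubes of $J$ in a uniformly random order, independently for different $J$.

Fix $0<\eta<1/4$. By (1.3) and the density of dyadic step functions, there is $\xi\in S_j$ with $\int\xi=0$ and $\|\xi\|>(\kappa-\eta)\|1+\xi\|$. Choose $\varphi:Q\to[0,1]$ in $\operatorname{Lip}1$, vanishing on the boundary, with $\|1-\varphi\|$ so small that

$$\beta:=\|\xi\|\,\|\varphi\|>(\kappa-\eta)\gamma,\qquad\text{where }\gamma:=\|1+\xi\|+\|1-\varphi\|(1+\|\xi\|).$$

Let $\varphi_k$ equal the rescaled copy of $\varphi$ on each cube of $Q_k$. For $m\ge0$ choose $\sigma\in S_{m+1}$ with $|\sigma|=1$ and $P_m\sigma=0$. For $a>0$ and $l>m$ put

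$$u=a\sigma\varphi_{m+1},\qquad v=a\sigma\xi_l\varphi_{l+j}. \tag{5.2}$$

Both functions belong to $\operatorname{Lip}1$. Comparing $u+v$ with $a\sigma(1+\xi_l)$, we see that every realization satisfies

$$P_mu=P_mv=0,\qquad\|v\|=a\beta,\qquad\|u+v\|\le a\gamma. \tag{5.3}$$

LEMMA 5.4. *Let $g\in D(Q)$, $g\ge1/2$ and $a\|\xi\|_\infty\le1/2$. Suppose that $n^2a^42^{-ld}$ is smaller than a suitable positive constant depending on $\eta$ and $\xi$. Then every estimator satisfies one of the following:*

(a) $R_n(\hat f,g)>\eta^2a\beta$;

(b) $R_n(\hat f,g+v)\ge(1-3\eta)a\beta$ *for some realization of $v$.*

Proof. If (a) fails, the event $\|\hat f-g\|\le\eta a\beta$ has probability at least $1-\eta$ under $g$. The function $v$ is hidden at level $l$. By Lemma 5.1 the event has probability at least $1-2\eta$ under some $g+v$. On this event $\|\hat f-g-v\|\ge(1-\eta)a\beta$, which gives (b). ∎

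THEOREM 5.5. *Let $B>1$.*

(i) *For every $c<\kappa_p$ there are $g_1,g_2\in D_B$ such that no sequence of estimators satisfies*

$$R_n(\hat f_n,f)\le c\min_k\|f-g_k\|_p+o(1)\qquad\text{uniformly in }f\in D_B.$$

(ii) *If $p\ne2$ and the estimators must take their values in $\{g_1,g_2\}$, the same is true for some $c>\kappa_p$.*

Proof. (i) We may assume $c>0$. Take $m=0$, $g_1=1$ and $g_2=1+u$, with a fixed small $a$. Suppose that the inequality holds. Apply Lemma 5.4 with $g=g_2$, and with $l$ large depending on $n$. For large $n$ alternative (a) is excluded. By (b) and (5.3),

$$(1-3\eta)a\beta\le ca\gamma+o(1).$$

Thus $c\ge(1-3\eta)(\kappa-\eta)$, which is false for small $\eta$.

(ii) Let $\varrho$ be the norm of $\xi\mapsto\xi-2\mathrm E\xi$ on $L^p$. The centering operator is the mean of this operator and the identity, so $\varrho\ge2\kappa-1>1$. By strict convexity, $((1+\varrho^p)/2)^{1/p}>\kappa$. Hence, for this part of the proof, we can choose a dyadic step function $\xi$ with integral zero such that

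$$c':=\Big(\frac12+\frac{\|\xi-1\|^p}{2\|\xi+1\|^p}\Big)^{1/p}>\kappa.$$

Take $m=0$, $g_1=1+a\sigma$ and $g_2=1-a\sigma$, with $a$ small. Under the uniform density one of them, say $g_1$, is selected with probability at least $1/2$. By Lemma 5.1 with $l$ large, it is selected with probability at least $1/2-1/n$ under some $f=1+a\sigma\xi_l$.

Here $\|f-g_1\|=a\|\xi-1\|$ and $\|f-g_2\|=a\|\xi+1\|$. The risk is therefore at least $(c'-o(1))a\|\xi+1\|$. Any $c\in(\kappa,c')$ will do. ∎

THEOREM 5.6. *Let $1<p<\infty$. For every sequence of estimators there is a nonconstant density $f$, with $1/2\le f\le3/2$ and $f\in\operatorname{Lip}\alpha$ for all $\alpha<1/2$, such that*

$$\limsup_{n\to\infty}R_n(\hat f_n,f)/R_n^*(f)\ge\kappa_p.$$

Proof. Let $\mathcal X_0$ be the set of densities in $\operatorname{Lip}1$ with values in $(1/2,3/2)$. Let $\mathcal X$ be its closure in the Fréchet space $\bigcap_{\alpha<1/2}\operatorname{Lip}\alpha$, equipped with the usual norms. For $0<c<\kappa$ and $n_0\ge1$ put

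$$U=\{f\in\mathcal X:R_n(\hat f_n,f)>cR_n^*(f)\text{ for some }n\ge n_0\}.$$

By Fatou's lemma, $R_n(\hat f_n,f)$ is lower semicontinuous in $f$. The function $R_n^*$ is an infimum of continuous functions. Hence $U$ is open. The nonconstant densities form an open dense subset of $\mathcal X$. By Baire's theorem it remains to prove that $U$ is dense.

Fix $f_0\in\mathcal X_0$, and fix $\eta$ so small that $(1-3\eta)(\kappa-\eta)>c(1+\eta)$. In (5.2) take

$$a=\Lambda2^{-m},\qquad l=2m+k,\qquad\text{and put}\quad n=2^{m(d+2)},\quad g=f_0+u.$$

The parameters $\Lambda$, $k$ and an integer $t$ will be fixed independently of $m$, and $m$ will be large.

The functions $u$ and $v$ are bounded by $O(2^{-m})$, and their Lipschitz constants are $O(2^m)$. Their norms in $\operatorname{Lip}\alpha$ are therefore $O(2^{-m(1-2\alpha)})$. Thus $g$ and $g+v$ lie in $\mathcal X_0$ for large $m$, and tend to $f_0$ in $\mathcal X$, uniformly over the realizations of $v$.

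Apply Lemma 2.7(iii) to $g$ at level $m+t$, and to $g+v$ at level $m$. Together with (5.3), this gives for large $m$

$$R_n^*(g)\le Ca\big(2^{-t}+2^{td/2}\Lambda^{-1}\big),\qquad R_n^*(g+v)\le a\big(\gamma+C\Lambda^{-1}\big),$$

where $C$ does not depend on $m,t,\Lambda,k$. Choose $t$, and then $\Lambda$, so that

$$R_n^*(g)\le\tfrac12\eta^2a\beta,\qquad R_n^*(g+v)\le(1+\eta)a\gamma.$$

Finally, $n^2a^42^{-ld}=\Lambda^42^{-kd}$, so we can fix $k$ such that Lemma 5.4 applies. In case (a) we have $g\in U$, because $c<2$. In case (b) some $g+v$ belongs to $U$, by the choice of $\eta$. Letting $m\to\infty$, we see that $f_0$ is in the closure of $U$. ∎

Corollary 4.4 and Theorem 5.6 now give the main result.

COROLLARY 5.7. *Formula (1.5) holds for all $1<p<\infty$ and $d\ge1$. It remains true if $f$ runs over the nonconstant densities in $\bigcup_{0<\alpha\le1}\operatorname{Lip}\alpha$, and in that case the infimum is attained.*

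**6. Other losses.** The constant (1.3) compares the mean of a random variable with its best constant approximation. If a remainder $o(1)$ is allowed, the same comparison gives the optimal factor for general integral losses.

Fix $B>1$. Let $\ell:[0,B]^2\to[0,\infty)$ be continuous and vanish exactly on the diagonal. Put

$$L(f,g)=\int_Q\ell(f,g),\qquad\kappa(\ell)=\sup_{\xi,\,b}\frac{\mathrm E\,\ell(\xi,\mathrm E\xi)}{\mathrm E\,\ell(\xi,b)},$$

where $\xi$ is a nonconstant random variable with values in $[0,B]$, and $b\in[0,B]$. In this section the candidates $g_k$ and the estimators are measurable functions with values in $[0,B]$. They need not have integral one. The refinement procedure below is of the kind used for multicalibration [10] and for simultaneous loss minimization [9].

THEOREM 6.1. (i) *Let $\log K_n=o(n)$. There are estimators, constructed from the sample and the candidates without reference to $\ell$, such that whenever $\kappa(\ell)<\infty$,*

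$$\mathrm EL(f,\hat f_n)\le\kappa(\ell)\min_{k\le K_n}L(f,g_k)+o(1),$$

*uniformly in $f\in D_B$ and in the candidates.*

(ii) *For every finite $c<\kappa(\ell)$ there are two candidates for which no estimators satisfy this inequality with $c$ in place of $\kappa(\ell)$.*

Proof. (i) Fix $\delta>0$ and put $T=\lceil B/\delta^2\rceil$. Let $\mathcal A_k$ be the partition of $Q$ generated by $\lfloor g_k/\delta\rfloor$. For a finite partition $\mathcal A$, let $f_{\mathcal A}$ be the conditional expectation of $f$, and let $\hat f_{\mathcal A}$ be the histogram truncated at $B$.

Consider the common refinements of at most $T+1$ of the $\mathcal A_k$. There are $e^{o(n)}$ of them, and each has a bounded number of atoms. By Hoeffding's inequality, with probability tending to one uniformly, all of them satisfy $\|\hat f_{\mathcal A}-f_{\mathcal A}\|_2\le\delta$.

Start from the trivial partition. Replace $\mathcal A$ by $\mathcal A\vee\mathcal A_k$ as long as some $k$ satisfies $\|\hat f_{\mathcal A\vee\mathcal A_k}-\hat f_{\mathcal A}\|_2>3\delta$, but at most $T$ times. Return $\hat f_n=\hat f_{\mathcal A}$.

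On the above event, each step increases $\|f_{\mathcal A}\|_2^2\le B$ by more than $\delta^2$. So the procedure stops in fewer than $T$ steps, and

$$\|\hat f_n-f_{\mathcal A\vee\mathcal A_k}\|_2\le4\delta\qquad\text{for all }k.$$

Apply the definition of $\kappa(\ell)$ on each atom of $\mathcal A\vee\mathcal A_k$. It gives

$$L(f,f_{\mathcal A\vee\mathcal A_k})\le\kappa(\ell)\,L(f,\delta\lfloor g_k/\delta\rfloor).$$

Since $\ell$ is bounded and uniformly continuous, the assertion follows on letting $\delta\to0$ sufficiently slowly.

(ii) We may assume $c>0$. Choose $b$ and a nonconstant dyadic step function $\xi$, with values in $[0,B]$ and mean $a$, such that $\int\ell(\xi,a)>c\int\ell(\xi,b)$. Let $A$ be a small dyadic cube. Let $g_2\in D_B$ equal $a$ on $A$ and be constant elsewhere. Let $g_1=b$ on $A$, and $g_1=g_2$ elsewhere.

The inequality at $f=g_2$ forces $\|\hat f_n-g_2\|_1\to0$ in probability. By Lemma 5.1, with $l$ large depending on $n$, this remains true under suitable densities $f_n$ equal to a realization of $\xi_l$ on $A$ and to $g_2$ elsewhere. Hence

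$$\mathrm EL(f_n,\hat f_n)\to|A|\int\ell(\xi,a),\qquad\text{while}\qquad L(f_n,g_1)=|A|\int\ell(\xi,b).$$

This contradicts the inequality. ∎

Examples. 1. The arcsine density, considered in [4], is unbounded and belongs to $L^p$ for $p<2$. Corollary 4.4(i) applies to it. For $p=4/3$, as for $p=4$, the constant is $(1+2/\sqrt3)^{1/4}=1.2115\ldots$

2. Let $\ell(x,y)=(\sqrt x-\sqrt y)^2$ and $t=\mathrm E\sqrt\xi/\sqrt{\mathrm E\xi}$. The ratio defining $\kappa(\ell)$, at the best $b$, equals $2/(1+t)$. Since $t$ can be arbitrarily small, $\kappa(\ell)=2$. In the setting of Theorem 6.1, the optimal factor for the squared Hellinger distance is therefore 2.

3. For $\ell(x,y)=|x-y|$ we have $\kappa(\ell)=2$, the constant of [2]. Theorem 6.1 shows that, for bounded densities, one estimator attains this factor, the Hellinger factor, and all the factors $\kappa_p^p$ for $\ell(x,y)=|x-y|^p$ simultaneously.

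**REFERENCES**

[1] O. Bousquet, M. Braverman, K. Efremenko, G. Kol and S. Moran, *Statistically near-optimal hypothesis selection*, Proc. 62nd IEEE Symposium on Foundations of Computer Science (2021).

[2] O. Bousquet, D. Kane and S. Moran, *The optimal approximation factor in density estimation*, Proc. Conference on Learning Theory (2019); arXiv:1902.05876.

[3] S.-O. Chan, I. Diakonikolas, R. Servedio and X. Sun, *Near-optimal density estimation in near-linear time using variable-width histograms*, Advances in Neural Information Processing Systems 27 (2014).

[4] Z. Ciesielski, *Haar system and nonparametric density estimation in several variables*, Probab. Math. Statist. 9 (1988), p. 1–11.

[5] L. Devroye and G. Lugosi, *Bin width selection in multivariate histograms by the combinatorial method*, Test 13 (2004), p. 129–145.

[6] C. Franchetti, *The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant*, Boll. Un. Mat. Ital. B (7) 4 (1990), p. 803–821.

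[7] A. Goldenshluger, *A universal procedure for aggregating estimators*, Ann. Statist. 37 (2009), p. 542–568.

[8] A. Goldenshluger and O. Lepski, *Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality*, ibidem 39 (2011), p. 1608–1632.

[9] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan and U. Wieder, *Omnipredictors*, Proc. Innovations in Theoretical Computer Science (2022).

[10] Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum, *Multicalibration: calibration for the (computationally-identifiable) masses*, Proc. International Conference on Machine Learning (2018).

[11] Yu. I. Ingster and I. A. Suslina, *Nonparametric goodness-of-fit testing under Gaussian models*, New York 2003.

[12] T. F. Móri, *Sharp inequalities between centered moments*, J. Inequal. Pure Appl. Math. 10 (2009).

[13] J. Nash, *Non-cooperative games*, Ann. of Math. 54 (1951), p. 286–295.

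[14] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique, exposé 5.

[15] P. Rigollet and A. B. Tsybakov, *Linear and convex aggregation of density estimators*, Math. Methods Statist. 16 (2007), p. 260–280.

[16] E. Shargorodsky and T. Sharia, *Sharp estimates for conditionally centred moments and for compact operators on $L^p$ spaces*, arXiv:2008.06925.

[17] C. J. Stone, *An asymptotically optimal histogram selection rule*, Proc. Berkeley Conference in Honor of J. Neyman and J. Kiefer, Vol. II (1985), p. 513–520.

[18] Y. G. Yatracos, *Rates of convergence of minimum distance estimators and Kolmogorov's entropy*, Ann. Statist. 13 (1985), p. 768–774.
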